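# A Converse to Graph Neural Network Stability

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stability theorems bound the change in the output of a given graph neural network (GNN) when its graph is perturbed. We prove a converse. Consider any map on graph signals that commutes with graph coverings, as every GNN does, and has stability constant $C$ in the operator norm. We show that it is a limit of ReLU GNNs with the same stability constant, uniformly over all graphons and over graphs of all sizes with bounded weighted degrees. If the constant may grow by a fixed factor, $L$ hops give error $O(C/L)$, and this rate is optimal. The proof rests on a certificate, a quadratic inequality between pairs of nodes, that is necessary and sufficient for stability. The certificate also turns the stability–discriminability trade-off of GNNs with norm clipping into an exact semidefinite program, and shows that stability implies transferability error at most $C/\sqrt n$ on every measurable graphon.

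**Index Terms:** graph neural networks, stability, graphons, discriminability, universal approximation

## 1. Introduction

A graph neural network (GNN) processes a signal by multiplying features by a graph shift operator (GSO) and transforming the results at each node. Since the GSO is seldom known exactly, the output should depend on it in a controlled way. Ruiz, Wang and Ribeiro [1] proved such a bound for graphon neural networks (WNNs) and for GNNs on graphs sampled from Lipschitz graphons. Their constant grows with depth, with width and with the spectral resolution of the filters. They read the last dependence as a trade-off between stability and discriminability, and suggested that nonlinearities ease it.

An upper bound for one architecture cannot tell whether such a trade-off belongs to the proof, to the architecture, or to stability itself. Three questions remain. What can a GNN with a prescribed stability constant compute? What is the exact trade-off on a given graph? And how much does stability alone say about the effect of graph size?

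We answer them by dropping the architecture. We study arbitrary maps that are stable and commute with graph coverings, and characterize them by an inequality between pairs of nodes (Theorem 1). From this inequality we build a GNN that approximates the map and inherits its stability constant (Theorem 2). The same inequality gives the exact trade-off (Theorem 3) and the effect of graph size (Theorem 4). The conclusions are that (i) no method that respects coverings is more discriminative than an equally stable GNN, and (ii) the stability constant controls both the number of hops and the number of sampled nodes that a task requires. Section 5 shows that both rates are optimal.

Earlier stability and transferability bounds start from the layers of a given network [1–5], and [6] studies the discriminability of one layer. Universal approximation is known on graphons [7] and on sparse and dense graphs together [8]. Those results use the Stone–Weierstrass theorem, which does not control the stability constant of the approximant. Approximation that preserves a Lipschitz constant is known for networks on a fixed Euclidean space [9–11], and [11] also uses Kirszbraun's theorem. Here the Lipschitz variable is the graph, of unbounded size, and the network sees it only through shifts. Closest to Theorem 4 is [12], where Lipschitz maps are shown to transfer as fast as the sampled graphs converge. For general graphons that convergence can be logarithmically slow [13].

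We borrow several ideas. For linear filters, Theorem 1 corresponds to the classical factorization of operator Lipschitz functions [14], and its proof uses a separation argument of the kind surveyed in [15]. Quadratic inequalities serve as sufficient conditions for given networks in [16, 17]. Our iteration adapts the extrapolation and varying step sizes of [18, 19].

## 2. Preliminary Definitions

### 2.1. Graph neural networks

A *GSO* is a real symmetric matrix $\mathbf S$, of any size $n$, with operator norm $\|\mathbf S\|\le1$. Signed weights and self-loops are allowed. An *input* is a pair $(\mathbf S,\mathbf x)$ with $\mathbf x\in[-1,1]^n$. The class $\mathcal G_M$ consists of the inputs with $\sum_j|S_{ij}|\le M$ for all $i$. For example, $\mathcal G_1$ contains every adjacency matrix divided by the number of nodes or by the maximum degree.

Signals may take values in a real Hilbert space, whose inner product and norm we write as $u\cdot v$ and $|u|$. Matrices act on the node index. Signal norms are normalized:
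$$\langle\mathbf u,\mathbf v\rangle=\frac1n\sum_i u_i\cdot v_i,\qquad \|\mathbf u\|^2=\langle\mathbf u,\mathbf u\rangle .$$

A *GNN* is a finite composition of layers
$$\mathbf x_\ell^f=\sigma\Big(\sum_g\sum_{k=0}^{K_\ell}h^{fg}_{\ell k}\,\mathbf S^k\mathbf x^g_{\ell-1}+b^f_\ell\mathbf 1\Big)\tag{1}$$
with finitely many features. Here $\sigma$ is the ReLU, omitted in the last layer. This is the architecture of [1] with biases. Its weights do not depend on the graph or its size. Its *range* is the total number of hops $\sum_\ell K_\ell$.

### 2.2. Consistent and stable maps

A *map* $\Psi$ assigns a vector $\Psi(\mathbf S,\mathbf x)\in\mathbb R^n$ to every input. A *selection matrix* is a rectangular $0/1$ matrix with exactly one $1$ in each row. Fix $B,C>0$.

**AS1 (Consistency).** For all GSOs $\mathbf S,\mathbf S'$ and every selection matrix $\mathbf P$ with $\mathbf S'\mathbf P=\mathbf P\mathbf S$,
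$$\Psi(\mathbf S',\mathbf P\mathbf x)=\mathbf P\,\Psi(\mathbf S,\mathbf x).\tag{2}$$

**AS2 ($(B,C)$-stability).** For all inputs of equal size,
$$\|\Psi(\mathbf S,\mathbf x)-\Psi(\mathbf S',\mathbf x')\|^2\le B^2\|\mathbf x-\mathbf x'\|^2+C^2\|\mathbf S-\mathbf S'\|^2.\tag{3}$$

We say that $\Psi$ is $(B,C)$-stable *on $\mathcal G_M$* if (3) holds whenever at least one of the two inputs lies in $\mathcal G_M$.

The relation $\mathbf S'\mathbf P=\mathbf P\mathbf S$ is a weighted graph covering, or fibration [20]. It includes relabeling the nodes, duplicating them, and restricting to a component. Every GNN satisfies AS1, because each operation in (1) commutes with $\mathbf P$. So do all limits of GNNs and all spectral filters $h(\mathbf S)\mathbf x$. Every GNN also satisfies AS2 for some $B$ and $C$. Neither assumption refers to layers, filters or a finite range.

### 2.3. Graphon signals

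Let $\mathbf W:[0,1]^2\to[0,1]$ be a graphon, that is, a symmetric measurable function, with integral operator $T_{\mathbf W}$. Let $X:[0,1]\to[-1,1]$ be measurable. Averaging over the dyadic partition into $2^k$ intervals gives step functions $\mathbf W^{(k)},X^{(k)}$, which converge to $\mathbf W,X$ in $L^2$. They define an input in $\mathcal G_1$, whose GSO is $2^{-k}$ times the matrix of values of $\mathbf W^{(k)}$.

Let $Y^{(k)}$ be the step function given by the output of $\Psi$ on this input. By AS1 two such outputs can be compared on the finer partition, and by AS2 they form a Cauchy sequence in $L^2$. We call the limit $\Psi(\mathbf W,X)$. For a GNN it is the WNN with the same weights. Inequality (3) passes to the limit, with $\|T_{\mathbf W}-T_{\mathbf W'}\|$ in place of $\|\mathbf S-\mathbf S'\|$.

## 3. Stability Certificates

An *example* is an input together with a vector $\mathbf y\in\mathbb R^n$. Given a family of examples, let $\mathcal V$ be the disjoint union of their node sets.

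**Definition 1.** A *$(B,C)$-certificate* for the family consists of a real Hilbert space $\mathcal E$ and vectors $z_a,w_a,r_a\in\mathcal E$, $a\in\mathcal V$, with the following properties. On each graph, write $\mathbf v=\mathbf S\mathbf w$.

- **(C1)** On each graph, $\|\mathbf w\|\le C$.
- **(C2)** Let $\mathcal M\subset\mathcal E^3$ be the closed linear span of the differences $(z_a-z_b,\,w_a-w_b,\,r_a-r_b)$. Every $(z,w,r)\in\mathcal M$ satisfies $2|z\cdot w|\le|r|^2$.
- **(C3)** For all $a,b\in\mathcal V$, in the same graph or in different graphs,
$$(y_a-y_b)^2+|z_a-z_b|^2+|r_a-r_b|^2\le B^2(x_a-x_b)^2+2(z_a-z_b)\cdot(v_a-v_b).$$

All three conditions are systems of linear inequalities in the Gram matrix of the vectors. For a finite family, (C2) is a pair of semidefinite constraints.

We record two consequences. First, if $(\mathbf z,\mathbf w,\mathbf r)$ is any signal with values in $\mathcal M$ and $\mathbf S$ is any GSO, then
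$$2\langle\mathbf z,\mathbf S\mathbf w\rangle\le\|\mathbf r\|^2.\tag{4}$$
Indeed, the coefficients of this signal in an orthonormal eigenbasis of $\mathbf S$ lie in $\mathcal M$, and the eigenvalues lie in $[-1,1]$. Second, after a translation we may assume $z_o=r_o=0$ at a chosen node $o$. Then (C3) gives
$$|z_a|^2+|r_a|^2\le2B^2(x_a-x_o)^2+4|v_a-v_o|^2.\tag{5}$$

**Theorem 1 (Characterization of stability).** *For a map $\Psi$, the following are equivalent.*

*(a) $\Psi$ satisfies AS1 and AS2.*

*(b) The family of all examples $(\mathbf S,\mathbf x,\Psi(\mathbf S,\mathbf x))$ has a $(B,C)$-certificate.*

*(c) For each input $(\mathbf S,\mathbf x)$ there is a Hilbert-valued signal $\mathbf w$ with $\|\mathbf w\|\le C$ such that, for every input $(\mathbf S',\mathbf x')$ of any size and every selection matrix $\mathbf P$,*
$$\|\Psi(\mathbf S',\mathbf x')-\mathbf P\Psi(\mathbf S,\mathbf x)\|^2\le B^2\|\mathbf x'-\mathbf P\mathbf x\|^2+\|(\mathbf S'\mathbf P-\mathbf P\mathbf S)\mathbf w\|^2.\tag{6}$$

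The proof is in Appendix A. Statement (c) strengthens AS2 with no loss in the constants. Where AS2 measures a perturbation on its worst signal, (6) measures it on one signal that is chosen before the perturbation. It also compares graphs of different sizes under any correspondence between their nodes.

## 4. Graph Neural Network Stability

### 4.1. Stable maps are limits of stable GNNs

Since (C3) concerns individual nodes, it can be extended to an update rule that each node applies by itself. Iterating this rule gives the main result, proved in Appendix B.

**Theorem 2 (Stable approximation).** *Let $\Psi$ satisfy AS1 and AS2. Let $M\ge1$ and $0<\theta\le1/2$, and let $L\ge\max\{(20/\theta)^3,(B/C)^2\}$ be an integer. There is a GNN $\Phi$ of range at most $L$ that is $(B,(1+\theta)C)$-stable on $\mathcal G_M$ and satisfies*
$$\sup_{(\mathbf S,\mathbf x)\in\mathcal G_M}\|\Phi(\mathbf S,\mathbf x)-\Psi(\mathbf S,\mathbf x)\|\le\frac{110\,C}{\theta L}.\tag{7}$$
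*The WNN with the same weights obeys the same two bounds on all graphons.*

**Corollary 1.** *A map satisfies AS1 and AS2 if and only if, for every $M\ge1$, it is a uniform limit on $\mathcal G_M$ of GNNs that are $(B,C)$-stable on $\mathcal G_M$.*

*Proof.* Assume AS1 and AS2. By AS1, $\Psi(\mathbf 0,\mathbf 0)$ is a constant signal whose value does not depend on $n$. By AS2, $\|\Psi\|$ is therefore bounded. Divide the network of Theorem 2 by $1+\theta$, then let $L\to\infty$ and $\theta\to0$. Conversely, any two inputs lie in some $\mathcal G_M$, and (2) and (3) pass to limits. ∎

Thus the GNN architecture imposes no trade-off beyond the one forced by consistency and stability. Theorem 2 also applies when $\Psi$ is itself a GNN. However deep it is, and however large its weights are, range $O(C/\epsilon)$ reproduces it to small accuracy $\epsilon$ with almost the same stability constant.

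The theorem has two limitations. It gives no useful bound on the width of $\Phi$ or on the number of layers without shifts, both of which may depend on $M$. It also uses AS2 for all GSOs, including signed ones.

### 4.2. The exact trade-off

A *clipped GNN* may also contain layers $\mathbf u\mapsto\mathbf u/\max\{1,\|\mathbf u\|/c\}$ acting on a group of features. Call a map *weakly consistent* if (2) holds whenever the columns of $\mathbf P$ have equal sums. Such a $\mathbf P$ preserves averages over the nodes. Hence clipped GNNs and GNNs with global mean pooling are weakly consistent.

**Theorem 3 (Stability versus discriminability).** *For an input $(\mathbf S,\mathbf x)$ and $\mathbf y\in\mathbb R^n$, the following are equivalent.*

*(a) The single example $(\mathbf S,\mathbf x,\mathbf y)$ has a $(B,C)$-certificate.*

*(b) $\mathbf y$ is a limit of outputs at $(\mathbf S,\mathbf x)$ of $(B,C)$-stable clipped GNNs.*

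*(c) $\mathbf y$ is a limit of outputs at $(\mathbf S,\mathbf x)$ of $(B,C)$-stable weakly consistent maps.*

The proof is in Appendix C. Condition (a) is a semidefinite feasibility problem in $\mathbf y$ and a $3n\times3n$ Gram matrix. The best separation $y_a-y_b$ between two nodes, over stable clipped GNNs of every depth and width, is therefore the value of a semidefinite program. The same holds for the best classification margin for given labels. For GNNs without clipping, this value is an upper bound.

### 4.3. The effect of graph size

Draw $u_1,\dots,u_n$ independently and uniformly from $[0,1]$. Join each pair $i<j$ independently with probability $\mathbf W(u_i,u_j)$. Let $\mathbf A$ be the adjacency matrix, $\mathbf S_n=\mathbf A/n$ and $[\mathbf x_n]_i=X(u_i)$.

**Theorem 4 (Stability implies transferability).** *Let $\Psi$ satisfy AS1 and AS2. For every graphon $\mathbf W$ and signal $X$, with $Y=\Psi(\mathbf W,X)$,*
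$$\mathbb E\,\big\|\Psi(\mathbf S_n,\mathbf x_n)-(Y(u_i))_{i\le n}\big\|^2\le\frac{C^2}{n}.\tag{8}$$
*If $\mathbf S_n'$ is sampled at the same points from a graphon $\mathbf W'$ with $\|T_{\mathbf W}-T_{\mathbf W'}\|\le\varepsilon$, then*
$$\Big(\mathbb E\,\|\Psi(\mathbf S_n,\mathbf x_n)-\Psi(\mathbf S_n',\mathbf x_n)\|^2\Big)^{1/2}\le C\Big(\varepsilon+\frac2{\sqrt n}\Big).\tag{9}$$

*Proof.* First let $\mathbf W,X$ be dyadic step functions with associated input $(\mathbf S,\mathbf x)$, and take $\mathbf w$ from Theorem 1(c). Let $\mathbf P$ select, for node $i$, the interval $\phi(i)$ that contains $u_i$. Then $\mathbf x_n=\mathbf P\mathbf x$.

Given $u_i$, the vectors $A_{ij}w_{\phi(j)}$, $j\ne i$, are independent. Each has mean $v=[\mathbf S\mathbf w]_{\phi(i)}$ and second moment at most $C^2$. Hence
$$\mathbb E\Big[\big|[(\mathbf S_n\mathbf P-\mathbf P\mathbf S)\mathbf w]_i\big|^2\,\Big|\,u_i\Big]\le\frac{(n-1)C^2+|v|^2}{n^2}\le\frac{C^2}n,$$
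and (6) gives (8).

In general, sample $\mathbf S_n^{(k)}$ from $\mathbf W^{(k)}$ using the same points and the same uniform edge thresholds. Then $\mathbb E\|\mathbf S_n-\mathbf S_n^{(k)}\|^2\le\|\mathbf W-\mathbf W^{(k)}\|_{L^1}\to0$. The samples of $X^{(k)}$ and $Y^{(k)}$ also converge in mean square, so (8) follows from AS2. Finally, (9) follows from (8), the triangle inequality and $\|\Psi(\mathbf W,X)-\Psi(\mathbf W',X)\|_{L^2}\le C\varepsilon$. ∎

Bound (9) is a mean-square counterpart of [1, Theorem 3], for random sample points. It needs no regularity of the graphon, the perturbation or the signal. Eigengaps, depth and width do not appear, and the constant is the map's own stability constant.

## 5. Examples

We give two examples showing that the rates above cannot be improved.

**Graph size.** The map $\Psi(\mathbf S,\mathbf x)=C\mathbf S\mathbf 1$ satisfies AS1 and AS2. For $\mathbf W\equiv1/2$, the left side of (8) equals $C^2/(4n)$.

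**Range.** Let $L\ge1$ and $t=2L$. Put $\Psi(\mathbf S,\mathbf x)=h(\mathbf S)\mathbf x$, where $h(\lambda)$ is $C/(\sqrt2\,t)$ times either $\cos t\lambda$ or $\sin t\lambda$. Since $\|e^{it\mathbf S}-e^{it\mathbf S'}\|\le t\|\mathbf S-\mathbf S'\|$, both maps are $(C/t,C)$-stable. We show that one of them is at distance at least $C/(12L)$ on $\mathcal G_1$ from every GNN of range $L$, stable or not.

By Parseval's identity, the Fourier coefficients $f_k$ of $e^{it\cos\varphi}$ satisfy
$$\sum|f_k|^2=1,\qquad\sum k^2|f_k|^2=\frac{t^2}2,\qquad\sum k^4|f_k|^2=\frac{t^2}2+\frac{3t^4}8\le\frac{t^4}2 .$$
The Paley–Zygmund inequality gives $\sum_{|k|>L}|f_k|^2\ge1/8$. So for one choice of $h$, the Fourier coefficients of $h(\cos\varphi)$ with $|k|>L$ have $\ell^2$ norm at least $C/(8\sqrt2L)$.

Let $\mathbf S$ be half the adjacency matrix of the $n$-cycle, and let $\mathbf x$ consist of independent random signs. As $n\to\infty$, the convolution kernel of $h(\mathbf S)$ tends to these Fourier coefficients. The output of a GNN of range $L$ at a node is independent of the signs more than $L$ hops away. Its root mean square error therefore exceeds $C/(12L)$ for large $n$.

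## 6. Conclusions

Consistency and stability characterize the limits of stable GNNs, with no loss in the stability constant $C$. For maps with these two properties, small error $\epsilon$ is reached with $O(C/\epsilon)$ hops and with $C^2/\epsilon^2$ sampled nodes, and both orders are optimal. On a given graph, a semidefinite program describes everything that stable GNNs with norm clipping can discriminate. Useful bounds on the width of the approximating networks remain open.

## A. Proof of Theorem 1

**(b) implies (c).** Let unprimed and primed signals denote the certificate on the two inputs. Put $\delta\mathbf z=\mathbf z'-\mathbf P\mathbf z$, and likewise for the other signals. Averaging (C3) over the pairs selected by $\mathbf P$ gives
$$\|\delta\mathbf y\|^2+\|\delta\mathbf z\|^2+\|\delta\mathbf r\|^2\le B^2\|\delta\mathbf x\|^2+2\langle\delta\mathbf z,\mathbf S'\delta\mathbf w\rangle+2\langle\delta\mathbf z,(\mathbf S'\mathbf P-\mathbf P\mathbf S)\mathbf w\rangle .$$
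By (4), the second term on the right is at most $\|\delta\mathbf r\|^2$. The third is at most $\|\delta\mathbf z\|^2+\|(\mathbf S'\mathbf P-\mathbf P\mathbf S)\mathbf w\|^2$. This proves (6).

**(c) implies (a).** In the situation of AS1, the right side of (6) vanishes. Taking $\mathbf P=\mathbf I$ gives AS2.

The remaining implication rests on the following lemma.

**Lemma 1.** *If $\Psi$ satisfies AS1 and AS2, every finite family of its examples has a $(B,C)$-certificate. For a single example, weak consistency can replace AS1.*

*Proof.* We suppose that there is no certificate and construct two inputs that violate AS2. We may assume $|\mathcal V|\ge2$. Let the examples have sizes $n_j$. Let $\mathbf T$ be the block diagonal sum of their GSOs, and concatenate their signals into $\mathbf x$ and $\mathbf y$. By AS1, $\Psi(\mathbf T,\mathbf x)=\mathbf y$. In this proof $|\cdot|_F$ and $\langle\cdot,\cdot\rangle_F$ are the unnormalized Frobenius norm and inner product.

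*Step 1: separation.* Let $\mathcal K$ be the set of arrays $(\gamma_{ab})$, indexed by unordered pairs of distinct nodes, for which some vectors satisfying (C1) and (C2) give
$$\gamma_{ab}\le2(z_a-z_b)\cdot(v_a-v_b)-|z_a-z_b|^2-|r_a-r_b|^2\quad\text{for all pairs}.$$
This set is nonempty and closed under decreasing coordinates. It is convex, since the constraints are linear in the Gram matrix. It is bounded above, since $\gamma_{ab}\le|v_a-v_b|^2$. It is also closed: along a convergent sequence of arrays, the normalization $z_o=r_o=0$ keeps the Gram matrices bounded, so a subsequence of them converges.

By assumption, the array $(y_a-y_b)^2-B^2(x_a-x_b)^2$ lies outside $\mathcal K$. It is therefore strictly separated from $\mathcal K$ by weights $\omega_{ab}\ge0$. Since $\mathcal K$ is bounded above, we can increase the weights slightly and rescale so that all are positive integers. Let $\mathbf D$ be the signed edge–node incidence matrix of the multigraph with $\omega_{ab}$ edges between $a$ and $b$. Then
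$$s:=\sup_{\gamma\in\mathcal K}\sum\omega_{ab}\gamma_{ab}\;<\;\Gamma:=|\mathbf D\mathbf y|_F^2-B^2|\mathbf D\mathbf x|_F^2 .$$

*Step 2: a shift on the edges.* Let $\mathcal T$ be the compact convex set of symmetric contractions on the edge space whose range lies in that of $\mathbf D$. Fix $\mathbf w\in\mathbb R^{\mathcal V\times\mathcal V}$, with rows $w_a$, satisfying (C1). Let $\mathbf T'\in\mathcal T$ minimize $|(\mathbf D\mathbf T-\mathbf T'\mathbf D)\mathbf w|_F$. The residual can be written as $(\mathbf D\mathbf T-\mathbf T'\mathbf D)\mathbf w=\mathbf D\mathbf z$. Put
$$\mathbf H=\mathbf D\mathbf z(\mathbf D\mathbf w)^\top+\mathbf D\mathbf w(\mathbf D\mathbf z)^\top,\qquad|\mathbf H|=(\mathbf H^2)^{1/2}.$$
By first-order optimality, $\mathbf T'$ maximizes $\operatorname{tr}(\mathbf T''\mathbf H)$ over $\mathbf T''\in\mathcal T$. Hence $2\langle\mathbf D\mathbf z,\mathbf T'\mathbf D\mathbf w\rangle_F=\operatorname{tr}|\mathbf H|$.

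The range of $|\mathbf H|$ lies in that of $\mathbf D$, so we can choose $\mathbf r$ with $\mathbf D\mathbf r(\mathbf D\mathbf r)^\top=|\mathbf H|$. Then (C2) holds, because $\pm\mathbf H\preceq|\mathbf H|$ and every pair of nodes is an edge. Consequently
$$s\ge2\langle\mathbf D\mathbf z,\mathbf D\mathbf T\mathbf w\rangle_F-|\mathbf D\mathbf z|_F^2-\operatorname{tr}|\mathbf H|=|\mathbf D\mathbf z|_F^2=\min_{\mathbf T'\in\mathcal T}|(\mathbf D\mathbf T-\mathbf T'\mathbf D)\mathbf w|_F^2 .$$

The minimized quantity is convex in $\mathbf T'$ and linear in $\rho=\mathbf w\mathbf w^\top$. The matrix $\rho$ ranges over the compact convex set of positive semidefinite matrices whose $j$th diagonal block has trace at most $n_jC^2$. By the minimax theorem, there is one $\mathbf T'\in\mathcal T$ such that $\mathbf R=\mathbf D\mathbf T-\mathbf T'\mathbf D$ satisfies $\operatorname{tr}(\mathbf R^\top\mathbf R\rho)\le s$ for all such $\rho$.

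This semidefinite program in $\rho$ is strictly feasible. Its dual gives $\lambda_j\ge0$ such that $\boldsymbol\Lambda=\bigoplus_j\lambda_j\mathbf I_{n_j}$ satisfies
$$\mathbf R^\top\mathbf R\preceq\boldsymbol\Lambda,\qquad C^2\sum_jn_j\lambda_j<\Gamma .\tag{10}$$
After a slight increase, the $\lambda_j$ are positive rationals. Note that $\boldsymbol\Lambda$ commutes with $\mathbf T$.

*Step 3: two nearby coverings.* Take a large $t$ for which all $t\lambda_j$ are integers. Make $t\lambda_j$ copies of each node of the $j$th example, so that there are $n=t\sum_jn_j\lambda_j$ copies in all. Let $\mathbf P$ select the original of each copy. Then $\mathbf J=\mathbf P(t\boldsymbol\Lambda)^{-1/2}$ has orthonormal columns.

For each row $\mathbf e_a^\top-\mathbf e_b^\top$ of $\mathbf D$, choose a copy $i$ of $a$ and a copy $i'$ of $b$, using no copy twice. Let $\mathbf U$ have the corresponding columns $(\mathbf e_i-\mathbf e_{i'})/\sqrt2$. These are orthonormal, and $\mathbf U^\top\mathbf P=\mathbf D/\sqrt2$. With $\mathbf Q=\mathbf U\mathbf U^\top$, the matrix $\boldsymbol\Pi=\mathbf I-2\mathbf Q$ is the permutation that swaps each chosen pair. Define
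$$\mathbf K=\mathbf J\mathbf T\mathbf J^\top+(\mathbf I-\mathbf J\mathbf J^\top)\mathbf U\mathbf T'\mathbf U^\top(\mathbf I-\mathbf J\mathbf J^\top).$$
This is an orthogonal sum of symmetric contractions, hence a GSO, and $\mathbf K\mathbf P=\mathbf P\mathbf T$. By consistency,
$$\Psi(\mathbf K,\mathbf P\mathbf x)=\mathbf P\mathbf y,\qquad\Psi(\boldsymbol\Pi\mathbf K\boldsymbol\Pi,\boldsymbol\Pi\mathbf P\mathbf x)=\boldsymbol\Pi\mathbf P\mathbf y .$$
For a single example the columns of $\mathbf P$ have equal sums, so weak consistency suffices.

Put $\mathbf F=\mathbf U^\top\mathbf J=\mathbf D(2t\boldsymbol\Lambda)^{-1/2}$. Since $\mathbf U^\top(\mathbf I-\mathbf Q)=0$,
$$\mathbf U^\top\mathbf K(\mathbf I-\mathbf Q)=\big[\mathbf F\mathbf T-\mathbf T'\mathbf F+\mathbf F\mathbf F^\top\mathbf T'\mathbf F\big]\mathbf J^\top(\mathbf I-\mathbf Q).$$
Here $\mathbf F\mathbf T-\mathbf T'\mathbf F=\mathbf R(2t\boldsymbol\Lambda)^{-1/2}$ has norm at most $(2t)^{-1/2}$ by (10), and $\|\mathbf F\|^3=O(t^{-3/2})$. Therefore
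$$\|\mathbf K-\boldsymbol\Pi\mathbf K\boldsymbol\Pi\|^2=4\|\mathbf U^\top\mathbf K(\mathbf I-\mathbf Q)\|^2\le\frac2t\big(1+O(1/t)\big).$$
Also $\|\mathbf P\mathbf y-\boldsymbol\Pi\mathbf P\mathbf y\|^2=\frac2n|\mathbf D\mathbf y|_F^2$, and likewise for $\mathbf x$. So AS2 yields $\Gamma\le(1+O(1/t))\,C^2\sum_jn_j\lambda_j$. For large $t$ this contradicts (10). ∎

**(a) implies (b).** Let $o$ be the node of the one-node input $(0,0)$. By Lemma 1, every finite family containing this input has a certificate with $z_o=r_o=0$. By (C1) and (5), each Gram entry lies in a compact interval that does not depend on the family.

Consider the product of these intervals over all pairs of vectors in all examples. It is compact. Positive semidefiniteness and (C1)–(C3) are intersections of closed conditions, each involving finitely many entries. Any finitely many of these conditions can be met, so all can be met together. The resulting positive semidefinite kernel is the Gram kernel of vectors in a Hilbert space, and these vectors form a certificate. ∎

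## B. Proof of Theorem 2

We use two published results.

**Proposition 1** (Kirszbraun–Valentine; see [21, Chapter 1]). *A nonexpansive map from a subset of a Hilbert space to a Hilbert space has a nonexpansive extension to the whole space.*

**Proposition 2** ([22, Theorem 2.1]). *Every continuous piecewise affine function on $\mathbb R^d$ with finitely many pieces is computed by a ReLU network.*

### B.1. Node updates

**Lemma 2.** *Given a certificate and numbers $\alpha\ge0$, $\beta>0$, there is a Lipschitz map $\psi:\mathbb R\times\mathcal E^2\to\mathbb R\times\mathcal E^3$, written $(x,g,h)\mapsto(y,z,w,r)$, with two properties.*

*(i) $\psi(x_a,\,v_a+\alpha z_a,\,\beta w_a)=(y_a,z_a,w_a,r_a)$ for all $a\in\mathcal V$.*

*(ii) The increments between any two arguments satisfy $(\delta z,\delta w,\delta r)\in\mathcal M$ and*
$$|\delta y|^2+(1+2\alpha)|\delta z|^2+2\beta|\delta w|^2+|\delta r|^2\le B^2|\delta x|^2+2\,\delta z\cdot\delta g+2\,\delta w\cdot\delta h.\tag{11}$$

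*Proof.* Write $\xi=(z,w,r)$ and give $\mathcal M$ the Hilbert norm $|\xi|_*^2=(1+2\alpha)|z|^2+2\beta|w|^2+|r|^2$. Let $\zeta=\zeta(g,h)\in\mathcal M$ represent the functional $\xi\mapsto z\cdot g+w\cdot h$. It is a bounded linear function of $(g,h)$. For $\delta\xi\in\mathcal M$, inequality (11) is equivalent to
$$|\delta y|^2+|\delta\xi-\delta\zeta|_*^2\le B^2|\delta x|^2+|\delta\zeta|_*^2 .$$
For the arguments and values listed in (i), inequality (11) is exactly (C3). So, for a fixed node $o$, the assignment $(Bx_a,\zeta_a)\mapsto(y_a,\xi_a-\xi_o-\zeta_a)$ is well defined and nonexpansive. Extend it to a nonexpansive map $N$ on $\mathbb R\oplus\mathcal M$ by Proposition 1, and set
$$\psi(x,g,h)=N(Bx,\zeta)+(0,\xi_o+\zeta).\qquad∎$$

Property (ii) holds for *every* nonexpansive $N$ in this formula. We can therefore replace $N$ by a finite network and keep (ii).

**Lemma 3.** *Let $N$ be a nonexpansive map of a Hilbert space into itself, $\mathcal C$ a compact set and $\eta>0$. There are a finite-rank orthogonal projection $Q$ and a ReLU network $\hat N$ on its range such that $\hat N\circ Q$ is nonexpansive and within $\eta$ of $N$ on $\mathcal C$.*

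*Proof.* Choose $Q$ that moves each point of $\mathcal C\cup N(\mathcal C)$ by at most $\eta/4$. Then $QNQ$ is within $\eta/2$ of $N$ on $\mathcal C$. On the range of $Q$, mollify $QN$ and multiply it by a constant slightly below one. Interpolate the result linearly on a fine regular triangulation of a cube containing $Q\mathcal C$. As the mesh shrinks, the values and Jacobians of the interpolant converge uniformly to those of the smooth map, so the interpolant is eventually nonexpansive. Precompose it with the nearest-point projection onto the cube and apply Proposition 2. ∎

### B.2. The network and its energy inequality

Take the certificate of Theorem 1, with $z_o=r_o=0$ at the one-node input $(0,0)$. On a given input, denote its signals by $\mathbf y^*,\mathbf z^*,\mathbf w^*,\mathbf r^*$. By (5), $\|\mathbf z^*\|^2\le2B^2+4C^2$. Set
$$\kappa=\frac\theta{20}\le\frac1{40},\qquad\alpha_\ell=1+\kappa(\ell-1),\qquad\tau=\sum_{\ell=1}^L\alpha_\ell^2\ge\frac{\kappa^2L^3}3 .$$
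Let $\psi_\ell$ be given by Lemma 2 with $\alpha=\alpha_\ell$ and $\beta=2\alpha_\ell^{-1}+\alpha_\ell^{-2}$. Start from $\mathbf z_0=\mathbf w_0=\mathbf w_{-1}=\mathbf 0$. For $1\le\ell\le L$, apply $\psi_\ell$ at each node:
$$\mathbf m_\ell=2\mathbf w_{\ell-1}-\mathbf w_{\ell-2},\qquad(\mathbf y_\ell,\mathbf z_\ell,\mathbf w_\ell,\mathbf r_\ell)=\psi_\ell\big(\mathbf x,\ \mathbf S\mathbf m_\ell+\alpha_\ell\mathbf z_{\ell-1},\ 2\alpha_\ell^{-1}\mathbf w_{\ell-1}\big).\tag{12}$$
The output is $\Phi(\mathbf S,\mathbf x)=\tau^{-1}\sum_\ell\alpha_\ell^2\mathbf y_\ell$. Each round uses one shift.

We compare a run on $(\mathbf S,\mathbf x)$ with a second sequence, and write $\delta$ for the first minus the second. There are two cases.

- **Case I.** The second sequence is the certificate of $(\mathbf S,\mathbf x)$, constant in $\ell$. Put $\mathbf e_\ell=\mathbf 0$ and $\mathbf f=\mathbf w^*$.
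- **Case II.** The second sequence is the run on $(\mathbf S',\mathbf x')$. Put $\mathbf e_\ell=(\mathbf S-\mathbf S')\mathbf m_\ell'$ and $\mathbf f=\mathbf 0$.

In both cases the second sequence consists of values of $\psi_\ell$; in Case I this is Lemma 2(i). With $\mathbf d_\ell=\delta\mathbf w_\ell-\delta\mathbf w_{\ell-1}$, the arguments of $\psi_\ell$ differ by $\delta\mathbf x$ and
$$\delta\mathbf g=\mathbf S(\delta\mathbf w_\ell-\mathbf d_\ell+\mathbf d_{\ell-1})+\alpha_\ell\delta\mathbf z_{\ell-1}+\mathbf e_\ell,\qquad\delta\mathbf h=2\alpha_\ell^{-1}\delta\mathbf w_{\ell-1}-\alpha_\ell^{-2}\mathbf f .$$
Write $s_\ell=B^2\|\delta\mathbf x\|^2+2\langle\delta\mathbf z_\ell,\mathbf e_\ell\rangle$. Averaging (11) over the nodes and applying (4) gives
$$\begin{aligned}\|\delta\mathbf y_\ell\|^2&+\|\delta\mathbf z_\ell\|^2+2\alpha_\ell\langle\delta\mathbf z_\ell,\delta\mathbf z_\ell-\delta\mathbf z_{\ell-1}\rangle+\frac4{\alpha_\ell}\langle\delta\mathbf w_\ell,\mathbf d_\ell\rangle+\frac2{\alpha_\ell^2}\langle\delta\mathbf w_\ell,\delta\mathbf w_\ell+\mathbf f\rangle\\&\le s_\ell+2\langle\delta\mathbf z_\ell,\mathbf S(\mathbf d_{\ell-1}-\mathbf d_\ell)\rangle .\end{aligned}$$
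Expand the three inner products on the left by $2\langle p,q\rangle=\|p\|^2+\|q\|^2-\|p-q\|^2$. On the right use
$$2\langle\delta\mathbf z_\ell,\mathbf S\mathbf d_{\ell-1}\rangle\le2\langle\delta\mathbf z_{\ell-1},\mathbf S\mathbf d_{\ell-1}\rangle+\alpha_\ell\|\delta\mathbf z_\ell-\delta\mathbf z_{\ell-1}\|^2+\alpha_\ell^{-1}\|\mathbf d_{\ell-1}\|^2 .$$
Define
$$\begin{aligned}E_\ell&=\alpha_{\ell+1}\|\delta\mathbf z_\ell\|^2+2\langle\delta\mathbf z_\ell,\mathbf S\mathbf d_\ell\rangle+\alpha_{\ell+1}^{-1}\big(\|\mathbf d_\ell\|^2+2\|\delta\mathbf w_\ell\|^2\big),\\G_\ell&=\|\delta\mathbf z_\ell\|^2+\alpha_\ell^{-1}\|\mathbf d_\ell\|^2+\alpha_\ell^{-2}\|\delta\mathbf w_\ell\|^2 .\end{aligned}$$
The terms with index $\ell-1$ add up to $E_{\ell-1}$, and we obtain
$$E_\ell-E_{\ell-1}+\|\delta\mathbf y_\ell\|^2+(1-\kappa)G_\ell+\alpha_\ell^{-2}\big(\|\delta\mathbf w_\ell+\mathbf f\|^2-\|\mathbf f\|^2\big)\le s_\ell .\tag{13}$$

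Since $\|\mathbf S\|\le1$, we have $0\le E_\ell\le2\alpha_{\ell+1}G_\ell$. For $k\in\{2,3,4\}$ it follows that
$$(\alpha_{\ell+1}^k-\alpha_\ell^k)E_\ell\le2k\kappa(1+\kappa)^k\alpha_\ell^kG_\ell\le9\kappa\,\alpha_\ell^kG_\ell .$$
Multiply (13) by $\alpha_\ell^k$ and sum. The terms $\alpha_{\ell+1}^kE_\ell$ telescope, leaving
$$\sum_{\ell=1}^L\alpha_\ell^k\Big[\|\delta\mathbf y_\ell\|^2+(1-10\kappa)G_\ell+\alpha_\ell^{-2}\|\delta\mathbf w_\ell+\mathbf f\|^2\Big]\le E_0+\sum_{\ell=1}^L\Big[\alpha_\ell^ks_\ell+\alpha_\ell^{k-2}\|\mathbf f\|^2\Big].\tag{14}$$

### B.3. Accuracy and message size

In Case I we have $s_\ell=0$, $\|\mathbf f\|\le C$, $\delta\mathbf w_\ell+\mathbf f=\mathbf w_\ell$ and $\mathbf d_\ell=\mathbf w_\ell-\mathbf w_{\ell-1}$. Since $L\ge(B/C)^2$,
$$E_0=\|\mathbf z^*\|^2+2\|\mathbf w^*\|^2\le2B^2+6C^2\le8LC^2 .$$
With $k=2$, inequality (14) and convexity give
$$\|\Phi(\mathbf S,\mathbf x)-\mathbf y^*\|^2\le\frac{9LC^2}\tau\le\frac{27C^2}{\kappa^2L^2}\le\Big(\frac{104\,C}{\theta L}\Big)^2.\tag{15}$$

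Next we bound the messages $\mathbf m_\ell$. Since $L\ge\kappa^{-3}$, we have $L\le3\kappa^4\tau$ and $L\le\sum_\ell\alpha_\ell\le\sqrt{L\tau}\le\sqrt3\,\kappa^2\tau$. Taking $k=3$ and $k=4$ in (14), and using $1-10\kappa\ge3/4$, gives respectively
$$\sum_\ell\alpha_\ell^2\|\mathbf d_\ell\|^2\le12C^2\sum_\ell\alpha_\ell\le21\kappa^2C^2\tau,\qquad\sum_\ell\alpha_\ell^2\|\mathbf w_\ell\|^2\le(1+24\kappa^4)C^2\tau .$$
Now $\mathbf m_1=\mathbf 0$, $\mathbf m_{\ell+1}=\mathbf w_\ell+\mathbf d_\ell$ and $\alpha_{\ell+1}\le(1+\kappa)\alpha_\ell$. The triangle inequality yields, on every input,
$$\mu:=\Big(\tau^{-1}\sum_\ell\alpha_\ell^2\|\mathbf m_\ell\|^2\Big)^{1/2}\le(1+\kappa)(1+5\kappa)C\le(1+6.2\kappa)C.\tag{16}$$

### B.4. Finite width and stability

As the input ranges over $\mathcal G_M$, the arguments of each $\psi_\ell$ stay in a fixed compact set. This follows by induction on $\ell$. If $\mathbf m_\ell$ takes values in a compact set $\mathcal C$, then $\mathbf S\mathbf m_\ell$ takes values in $M$ times the closed convex hull of $\mathcal C\cup-\mathcal C$, which is compact.

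Replace the nonexpansive map inside each $\psi_\ell$ by the approximation of Lemma 3 on the corresponding compact set. The new maps are nonexpansive, and a shift increases the maximum norm over nodes by a factor of at most $M$. By induction, every feature at every node changes by $O(\eta)$, uniformly on $\mathcal G_M$. For small $\eta$, (15) and (16) show that the modified network satisfies (7) and $\mu\le(1+7\kappa)C$ on $\mathcal G_M$.

Again by induction, all features of the modified network lie in finite-dimensional subspaces that do not depend on the input. In coordinates, each round of (12) is one shift followed by a ReLU network at each node. Earlier features and the running output are carried forward using $u=\sigma(u)-\sigma(-u)$. The modified network is therefore a GNN of the form (1), with range at most $L$.

Case II used only Lemma 2(ii), so it applies to this GNN. Let $(\mathbf S',\mathbf x')\in\mathcal G_M$ and let $(\mathbf S,\mathbf x)$ be arbitrary. Then $E_0=0$, $\mathbf f=\mathbf 0$ and
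$$2\langle\delta\mathbf z_\ell,\mathbf e_\ell\rangle\le(1-10\kappa)G_\ell+\frac{\|\mathbf S-\mathbf S'\|^2\|\mathbf m'_\ell\|^2}{1-10\kappa}.$$
So (14) with $k=2$ and convexity give
$$\|\Phi(\mathbf S,\mathbf x)-\Phi(\mathbf S',\mathbf x')\|^2\le B^2\|\mathbf x-\mathbf x'\|^2+\frac{(1+7\kappa)^2}{1-10\kappa}\,C^2\|\mathbf S-\mathbf S'\|^2 .$$
For $\kappa\le1/40$ we have $(1+7\kappa)/\sqrt{1-10\kappa}\le1+20\kappa=1+\theta$. The statements for graphons follow by taking limits of the step approximations of Section 2.3, which lie in $\mathcal G_1$. ∎

## C. Proof of Theorem 3

Statement (b) implies (c) because clipped GNNs are weakly consistent.

Assume (c). By Lemma 1, each approximating output has a certificate. By (C1) and (5), their Gram matrices can be taken uniformly bounded. A limit point of these matrices gives a certificate for $\mathbf y$, which is (a).

Assume (a). Take $\psi$ from Lemma 2 with $\alpha=0$ and $\beta>1$. On any input $(\mathbf S,\mathbf x)$, start from $\mathbf u_0=\mathbf 0$ and iterate
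$$(\mathbf y_\ell,\mathbf z_\ell,\mathbf w_\ell,\mathbf r_\ell)=\psi(\mathbf x,\mathbf S\mathbf u_{\ell-1},\beta\mathbf u_{\ell-1}),\qquad\mathbf u_\ell=\frac{\mathbf w_\ell}{\max\{1,\|\mathbf w_\ell\|/C\}} .$$
The output is $\Phi=L^{-1}\sum_{\ell=1}^L\mathbf y_\ell$.

Compare two runs, and put $\mathbf e_\ell=(\mathbf S-\mathbf S')\mathbf u'_{\ell-1}$. By (4),
$$2\langle\delta\mathbf z_\ell,\mathbf S\,\delta\mathbf u_{\ell-1}\rangle\le\|\delta\mathbf r_\ell\|^2+\beta^{-1}\|\delta\mathbf z_\ell\|^2+\beta\|\delta\mathbf w_\ell-\delta\mathbf u_{\ell-1}\|^2 .$$
Clipping is the projection onto a ball, so $\|\delta\mathbf u_\ell\|\le\|\delta\mathbf w_\ell\|$. Insert both facts into the average of (11), and absorb $2\langle\delta\mathbf z_\ell,\mathbf e_\ell\rangle$ using the remaining term $(1-\beta^{-1})\|\delta\mathbf z_\ell\|^2$. This gives
$$\|\delta\mathbf y_\ell\|^2+\beta\big(\|\delta\mathbf u_\ell\|^2-\|\delta\mathbf u_{\ell-1}\|^2\big)\le B^2\|\delta\mathbf x\|^2+\frac{\|\mathbf e_\ell\|^2}{1-\beta^{-1}} .\tag{17}$$
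Here $\delta\mathbf u_0=\mathbf 0$ and $\|\mathbf e_\ell\|\le C\|\mathbf S-\mathbf S'\|$. Summing over $\ell$ shows that $\sqrt{1-\beta^{-1}}\,\Phi$ is $(B,C)$-stable on all inputs.

On the given input, the certificate is a fixed point of the iteration, by Lemma 2(i) and (C1). Compare the run with this fixed point. Then (17) holds with right side zero and $\|\delta\mathbf u_0\|\le C$, so
$$\|\Phi(\mathbf S,\mathbf x)-\mathbf y\|^2\le\beta C^2/L .$$
Apply Lemma 3 to the finitely many arguments that occur in this run. This produces a clipped GNN whose output on the given input is as close to $\Phi(\mathbf S,\mathbf x)$ as we wish. The stability bound is unchanged, since it used only Lemma 2(ii). Letting $L\to\infty$ and then $\beta\to\infty$ proves (b). ∎
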